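# The Optimal Approximation Ratio for Submodular Maximization with Sublinear Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a monotone submodular function can be maximized under a cardinality constraint $k$ when deleting any one of the $n$ input elements may change only $o(k)$ output elements in expectation. For every $\epsilon>0$, we give an algorithm with ratio $1-1/e-\epsilon$ and sensitivity $\mathcal O_\epsilon(k^{1-c}\log(n+k))$, where $c=c(\epsilon)>0$. We also prove that ratio $1-1/e+\epsilon$ forces sensitivity $\Omega_\epsilon(k)$, even with unlimited computation and $n=\mathcal O_\epsilon(k)$. The optimal ratio on ground sets of polynomial size is therefore exactly $1-1/e$. This is strictly below the ratio $2/3$ known for insertion-only algorithms that may remember their past. Our algorithm makes exponentially many value queries, which is unavoidable. With polynomially many queries and $n=\mathcal O(k)$, the optimal ratio is $2-\sqrt2$.

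## 1 Introduction

*Submodular maximization* models the choice of a small representative subset, as in data summarization, feature selection, and recommendation. Under a cardinality constraint, the greedy algorithm has ratio $1-1/e$ (Nemhauser et al., 1978), which is optimal for polynomially many value queries (Nemhauser & Wolsey, 1978).

The *sensitivity* of an algorithm measures how far its output moves when one input element disappears (Varma & Yoshida, 2021). A summary with high sensitivity may have to be rebuilt because a single item was withdrawn. McMeel & Yoshida (2020) studied this measure for monotone submodular maximization. They showed that large classes of algorithms have sensitivity $\Omega(k)$, the worst possible order. They obtained constant sensitivity when $k=\Omega(n)$ and the curvature is sufficiently low. Their results leave open which ratios are compatible with sensitivity $o(k)$ for general objectives.

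The difficulty is that one valuable element can decide which other elements are worth taking. A stable algorithm must choose almost all of its output so that it works both with and without that element. We show that this costs nothing against the classical ratio $1-1/e$. We also show that stability alone, with no limit on computation, prevents any better ratio.

**Contributions:** We give an algorithm with ratio $1-1/e-\epsilon$ whose sensitivity is sublinear for all $n\le\exp(k^{c/2})$ (Theorem 5.4). We prove a matching barrier for all randomized algorithms (Theorem 7.1). For $n=\mathcal O(k)$, a variant runs in polynomial time with ratio $2-\sqrt2-\epsilon$ (Theorem 6.1). That ratio is optimal for polynomially many queries (Theorem 7.2). No result assumes a bound on curvature.

| Stability notion | Computation | Optimal ratio | Reference |
|---|---|---|---|
| Recourse under insertions | unlimited | $2/3$ | Dütting et al. (2025) |
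| Recourse under insertions | polynomial queries | $2-\sqrt2$ | Fu et al. (2026) |
| Sensitivity $o(k)$, $n=\mathrm{poly}(k)$ | unlimited | $\mathbf{1-1/e}$ | Theorems 5.4, 7.1 |
| Sensitivity $o(k)$, $n=\mathcal O(k)$ | polynomial time | $\mathbf{2-\sqrt2}$ | Theorems 6.1, 7.2 |

*Table 1: Supremum of the attainable ratios under each notion of stability.*

## 2 Problem Statement

An instance consists of a ground set $V$ of size $n$ and a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Let $O^\star$ maximize $f$ over sets of size at most $k$, and let $\mathrm{OPT}=f(O^\star)$. An algorithm returns a random set $\mathcal A(V)\subseteq V$ of size at most $k$. It has *ratio* $\alpha$ if $\mathbb E f(\mathcal A(V))\ge\alpha\,\mathrm{OPT}$ on every instance.

For random sets $X,Y$, let $W(X,Y)$ be the minimum of $\mathbb E|X\triangle Y|$ over all couplings. The *sensitivity* of $\mathcal A$ is
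$$\sigma(n)=\sup_{|V|\le n,\ f,\ v\in V}W\big(\mathcal A(V),\mathcal A(V')\big),\qquad V'=V\setminus\{v\},$$
where the run on $V'$ sees only the restriction of $f$. Primes mark quantities of that run, and vectors on $V'$ are padded with a zero. Running times count value queries and real arithmetic operations.

For $x\in\mathbb R_{\ge0}^V$, let $X(x)$ contain each $i$ independently with probability $1-e^{-x_i}$. For a monotone submodular $\psi$, write
$$\hat\psi(x;O)=\mathbb E\,\psi(X(x)\cup O),\qquad \hat\psi(x)=\hat\psi(x;\emptyset).$$
The derivative $\partial_i\hat\psi(x)=\hat\psi(x;\{i\})-\hat\psi(x)$ is nonnegative and nonincreasing in $x$. Hence $\hat\psi$ is concave along nonnegative directions. Submodularity also gives
$$\sum_{i\in O}\partial_i\hat\psi(x)\ge\hat\psi(x;O)-\hat\psi(x).\tag{1}$$

## 3 Related Work

Table 1 compares our thresholds with the closest known ones.

**Sensitivity:** To our knowledge, no published algorithm has a constant ratio and sensitivity $o(k)$ for all monotone submodular functions. The lower bounds of McMeel & Yoshida (2020) concern particular classes of algorithms. Fleming & Yoshida (2024) prove polynomial sensitivity lower bounds for constraint satisfaction and related problems. Stabilizing a relaxation by entropy regularization is an established technique (Kumabe & Yoshida, 2023).

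**Consistency:** In consistent submodular maximization, elements arrive one at a time, and the solution may change only slightly after each arrival. The solution may depend on the arrival order, whereas ours depends only on the current set. Dütting et al. (2025) prove the tight ratio $2/3$ in that model. We use their idea of seeking a solution that remains good after an arbitrary set is added.

Fu et al. (2026) identify $2-\sqrt2$ as the sharp barrier for consistency with polynomially many queries. That constant arose earlier for greedy core-sets (Mirrokni & Zadimoghaddam, 2015). Theorems 6.1 and 7.2 carry it over to sensitivity, and we do not claim the constant as new.

**Techniques:** We use the continuous greedy method (Calinescu et al., 2011) and convolution with a modular function (Edmonds, 1970). Our hard functions build on hidden-set constructions (Nemhauser & Wolsey, 1978; Vondrák, 2013). Theorem 7.1 places exponentially many well-separated optima in one function, in the spirit of the overlap gap property (Gamarnik, 2021).

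## 4 Low-Sensitivity Framework

We first limit the influence of each element, then define a stable selection step, and finally give the algorithm.

### 4.1 Capped Objectives

**Definition 4.1 (capped objective).** For $u>0$ and $R\subseteq V$, let
$$\phi_u^R(S)=\min_{A\subseteq V}\big\{u f(A\cup R)+|S\setminus A|\big\},\qquad \phi_u=\phi_u^\emptyset .$$

The minimum is attained at some $A\subseteq S$, so $\phi_u(S)$ does not depend on the rest of $V$.

The scale $u$ is set by an integer $1\le L\le k/2$ and a reference size $K\in\{k,\infty\}$. Let
$$\omega_V(u)=\max\{\phi_u(O):O\subseteq V,\ |O|\le K\}.$$
If at least $L$ singletons have positive value, let $u$ be the smallest solution of $\omega_V(u)=L$. Otherwise, call the instance *degenerate* and take $u$ so large that $\phi_u(S)$ counts the positive singletons in $S$. Write $\phi=\phi_u$ and $\phi^R=\phi^R_u$. In both cases $\omega_V(u)\le L$.

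### 4.2 Regularized Selection

For a distribution $\pi$ on subsets of $V$ of size at most $k$, let $y_i(\pi)=\Pr_{O\sim\pi}[i\in O]$.

**Definition 4.2 (selection).** Given a score $\theta$ on these subsets and $\eta\in(0,1]$, $\mathrm{Select}(\theta)$ returns $y(\pi)$ for a maximizer $\pi$ of
$$J(\pi)=\mathbb E_{O\sim\pi}\theta(O)+\lambda H(y(\pi)),$$
where
$$H(y)=\sum_i y_i\ln\frac1{y_i},\qquad \lambda=\frac{\eta L}{k\Lambda},\qquad \Lambda=1+\ln(n+k).$$

The entropy is applied to the marginals of $\pi$. The distribution itself may be unstable, and we never sample from it.

### 4.3 The Algorithm

Fix $\epsilon\in(0,1/4)$.

> **Algorithm 1**
>
> **Parameters:** $K=k$, $\eta=\epsilon$, $T=\lceil1/\epsilon\rceil$, $h=1/T$.
>
> 1. *Capping.* Set $c=4^{-T}/8$, $L=\lceil k^{1-c}\rceil$, and $\ell=\lceil L/\epsilon\rceil$. Form $\phi$.
> 2. *Ascent.* Set $x_0=0$. For $t=0,\dots,T-1$, let $\theta_t(O)=\hat\phi(x_t;O)$, $y_t=\mathrm{Select}(\theta_t)$, and $x_{t+1}=x_t+hy_t$. Set $x=x_T$.
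> 3. *Rounding.* Draw $S=X(x)$.
> 4. *Repair.* Add $\ell$ elements greedily for $f$, or all remaining elements if there are fewer, to obtain $S^+$. While more than $k$ elements remain, drop one whose removal loses least. Return the result.

We assume throughout that $k$ exceeds a constant depending only on $\epsilon,\eta,T$. For smaller $k$, exhaustive search is exact, runs in polynomial time, and has sensitivity at most $2k=\mathcal O(1)$.

## 5 Theoretical Analysis

We establish the properties of capping, bound the propagation of a deletion, and then analyze the ratio.

### 5.1 Capping Analysis

The following lemma is proved in Appendix A.

**Lemma 5.1.**

**(a)** The functions $\phi$ and $\phi^R$ are monotone and submodular, with marginals at most $1$. They satisfy $\phi(S)\le\phi^R(S)\le uf(S\cup R)$.

**(b)** There is a set $R$ with $|R|\le L$ such that, for all $x$,
$$P:=u\,\mathrm{OPT}\le\hat\phi^R(x)+\hat\phi(x;O^\star)-\hat\phi(x).\tag{2}$$

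**(c)** If $O\subseteq V'$ and $\|x'\|_1+|O|\le4k$, then
$$|\hat\phi(x;O)-\hat\phi'(x';O)|\le\|x-x'\|_1+9\sqrt L.$$

Part (c) holds even when the deletion changes $\mathrm{OPT}$ or $u$ by an arbitrarily large factor.

### 5.2 Sensitivity Analysis

The next two lemmas are proved in Appendix B. Define
$$z_t=\frac1L\Big(\max_{s\le t}\|x_s-x_s'\|_1+10\sqrt L\Big).$$

**Lemma 5.2.**

**(a)** The distribution chosen by $\mathrm{Select}(\theta)$ satisfies $\mathbb E_\pi\theta\ge\max\theta-\eta L$.

**(b)** Let $hT\le2$. Suppose that, at every step, removing $v$ from a set lowers $\theta_t$ by at most $1$. Suppose also that $|\theta_t-\theta_t'|\le C_1L\sqrt{z_t}$ on feasible subsets of $V'$. Then
$$\max_{t\le T}\|x_t-x_t'\|_1=\mathcal O_{\eta,C_1}(k^{1-c}\Lambda).$$

**Lemma 5.3.** Let $\|x\|_1,\|x'\|_1\le k$. The outputs of Steps 3–4 are at $W$-distance at most $\|x-x'\|_1+4\ell+2\sqrt k$. For every $R$ with $|R|\le L$, the expected output value is at least
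$$(1-\epsilon)\,\mathbb E f(X(x)\cup R)-\epsilon\,\mathrm{OPT}.$$

### 5.3 Approximation Analysis

**Theorem 5.4.** *Algorithm 1 has ratio $1-1/e-4\epsilon$ and sensitivity $\mathcal O_\epsilon(k^{1-c}\log(n+k))$, where $c=2^{-\mathcal O(1/\epsilon)}$.*

*Remark 5.5.* Coupling successive outputs optimally gives a dynamic algorithm for any fixed sequence of insertions and deletions. It has the same ratio, and its expected number of changes per update is at most the sensitivity.

#### 5.3.1 Proof of the ratio

On a degenerate instance, apply Lemma 5.3 with $R$ the set of positive singletons. Otherwise $P\ge\omega_V(u)=L$.

Take $R$ from Lemma 5.1(b), let $\pi_t$ be the distribution behind $y_t$, and write
$$g_t=\hat\phi(x_t),\qquad g_t^R=\hat\phi^R(x_t),\qquad m_t=\mathbb E_{O\sim\pi_t}\hat\phi(x_t;O).$$
Lemma 5.2(a) gives $m_t\ge\hat\phi(x_t;O^\star)-\epsilon P$. Together with (2), this yields
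$$m_t+g_t^R-g_t\ge(1-\epsilon)P.\tag{3}$$

The algorithm does not know $R$, but each step makes progress for both $\psi=\phi$ and $\psi=\phi^R$:
$$\begin{aligned}
\hat\psi(x_{t+1})-\hat\psi(x_t)&\ge h\langle\nabla\hat\psi(x_{t+1}),y_t\rangle\\
&\ge h\big(\mathbb E_{\pi_t}\hat\psi(x_{t+1};O)-\hat\psi(x_{t+1})\big)\\
&\ge h\big(m_t-\hat\psi(x_{t+1})\big).
\end{aligned}$$
The first line uses concavity and the second uses (1). The third uses $\psi\ge\phi$ and monotonicity. Hence
$$(1+h)g_{t+1}\ge g_t+hm_t,\qquad(1+h)g_{t+1}^R\ge g_t^R+hm_t.\tag{4}$$

Consider the potential $Z_t=th\,g_t^R+(1-th)g_t$, which moves linearly from one objective to the other. Combining the inequalities in (4) with weights $1-(t+1)h$ and $(t+1)h$, and then using (3), gives
$$(1+h)Z_{t+1}\ge Z_t+h\,(m_t+g_t^R-g_t)\ge Z_t+h(1-\epsilon)P.$$
We have $Z_0=0$ and $(1+1/T)^{-T}\le(1+1/T)/e$. Therefore
$$\hat\phi^R(x)=Z_T\ge\big(1-(1+h)^{-T}\big)(1-\epsilon)P\ge(1-1/e-2\epsilon)P.$$
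Finally, $\|x\|_1\le k$ and $\mathbb Ef(X(x)\cup R)\ge\hat\phi^R(x)/u$. Lemma 5.3 gives the claimed ratio.

#### 5.3.2 Proof of the sensitivity

Removing $v$ lowers $\theta_t$ by at most $1$, by Lemma 5.1(a). Subadditivity gives $\phi(S)\le L(1+|S|/k)$, so the scores of both runs lie in $[0,3L]$. With Lemma 5.1(c),
$$|\theta_t-\theta'_t|\le L\min\{z_t,3\}\le 2L\sqrt{z_t}.$$
Lemma 5.2(b) bounds $\|x-x'\|_1$. Lemma 5.3 adds $4\ell+2\sqrt k=\mathcal O_\epsilon(k^{1-c})$. ∎

## 6 Application to Polynomial-Time Maximization

Algorithm 1 optimizes over all feasible sets. When $n=\mathcal O(k)$, a linear score gives an efficient variant, which we analyze in Appendix C.

**Theorem 6.1.** *Fix $\epsilon>0$ and an integer $C\ge1$. On instances with $n\le Ck$, a polynomial-time algorithm has ratio $2-\sqrt2-\epsilon$ and sensitivity $\mathcal O_{\epsilon,C}(k^{1-c})$ for some $c=c(\epsilon,C)>0$.*

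## 7 Lower Bounds

**Theorem 7.1.** *For every $\epsilon>0$ there are $C,c_0>0$ such that the following holds for all $k$. Every algorithm with ratio $1-1/e+\epsilon$ on ground sets of size at most $Ck$ has $\sigma(Ck)\ge c_0k$, regardless of its running time.*

The proof, in Appendix D, uses a function whose good solutions all overlap a word of an error-correcting code. A stable output cannot quickly change the codewords it overlaps. Those codewords are then almost uncorrelated with each local feature of the ground set, so too few of their elements are available.

**Corollary 7.2.** *If $n/k\to\infty$ and $\log n=k^{o(1)}$, the supremum of the ratios attainable with sensitivity $o(k)$ is exactly $1-1/e$.*

The last result, proved in Appendix E, shows that Theorem 5.4 needs exponentially many queries. It is the counterpart for sensitivity of the barrier of Fu et al. (2026).

**Theorem 7.3.** *For every $\epsilon>0$ there are $C,c_0>0$ such that the following holds for large $k$. Every algorithm with ratio $2-\sqrt2+\epsilon$ and at most $e^{c_0k}$ value queries on ground sets of size at most $Ck$ has $\sigma(Ck)\ge c_0k$.*

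## Conclusion

On ground sets of polynomial size, sublinear sensitivity permits every ratio below $1-1/e$ and none above it. For polynomial-time algorithms on ground sets of linear size, the threshold is $2-\sqrt2$. We have not determined the smallest sensitivity below these thresholds, whether the factor $\log n$ is needed, or the polynomial-time threshold for larger ground sets.

## A Capping Analysis

**An exchange inequality.** Let $f_1,f_2$ be submodular with $f_2-f_1$ nondecreasing, and let $\psi_j(S)=\min_A\{f_j(A)+|S\setminus A|\}$. We claim that
$$\psi_1(S_1\cup S_2)+\psi_2(S_1\cap S_2)\le\psi_1(S_1)+\psi_2(S_2).\tag{5}$$
Let $A_1,A_2$ attain the minima on the right. Use $A_1\cup A_2$ and $A_1\cap A_2$ as candidates on the left. The function terms satisfy
$$f_1(A_1\cup A_2)-f_1(A_1)\le f_1(A_2)-f_1(A_1\cap A_2)\le f_2(A_2)-f_2(A_1\cap A_2).$$
In the cardinality terms, an element of $S_1\cap S_2$ contributes equally to both sides. Any other element contributes no more on the left than on the right. This proves (5).

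Taking $f_1=f_2$ shows that capped objectives are submodular. Taking $S_1\subseteq S_2$ shows that $\psi_2-\psi_1$ is nondecreasing. In particular,
$$\phi_u-\phi_u^R\quad\text{and}\quad\phi_{u'}-\phi_u\ \ (u'\ge u)\quad\text{are nondecreasing set functions.}\tag{6}$$

**Proof of Lemma 5.1(a).** Submodularity was just shown. The other claims follow directly from Definition 4.1.

**Proof of Lemma 5.1(b).** Starting from $R=\emptyset$, keep adding an element of $O^\star$ whose marginal under $uf$ exceeds $1$, until none remains. By submodularity, $uf(A)\ge|A|$ for every $A\subseteq R$. Hence
$$|R|=\phi(R)\le\phi(O^\star)\le L.$$
All remaining marginals in $O^\star$ are at most $1$. Thus $uf(A\cup R)+|O^\star\setminus A|\ge P$ for every $A\subseteq O^\star$, which means $\phi^R(O^\star)\ge P$. For every set $X$, monotonicity and (6) now give
$$P\le\phi^R(X\cup O^\star)\le\phi^R(X)+\phi(X\cup O^\star)-\phi(X).$$
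Taking expectations proves (2).

**Proof of Lemma 5.1(c).** Since $\phi$ has marginals at most $1$, the function $\hat\phi(\cdot\,;O)$ is $1$-Lipschitz in $\ell_1$. It therefore suffices to show
$$0\le\phi'(S)-\phi(S)\le(1+2|S|/k)\sqrt L\qquad\text{for all }S\subseteq V'.\tag{7}$$

If $V$ is degenerate, so is $V'$, and the two functions agree. Otherwise, $\omega_{V'}\le\omega_V$ lets us take $u'\ge u$. We then have $\omega_{V'}(u)\ge L-1$ and $\omega_{V'}(u')\le L$.

Put $r=1-u/u'$, and assume $r>0$, since otherwise (7) is trivial. Split $S$ into $m$ pieces of size at most $k-L$, with $1\le m\le1+2|S|/k$. Since $(1-r)\phi'\le\phi\le\phi'$,
$$0\le\phi'(S)-\phi(S)\le r\phi'(S)\le mrL.$$

For a second bound, let $O\subseteq V'$ attain $\omega_{V'}(u)$. Let $A\subseteq O$ attain the minimum defining $\phi'(O)$, and put $B=O\setminus A$. Then $|B|\le\phi'(O)\le L$, and
$$L-1\le\phi(O)\le uf(A)+|B|\le L-(u'-u)f(A).$$
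This gives $\phi(A)\le uf(A)\le1/r-1$. By subadditivity, $\phi(B)\ge L-1/r$.

The union of $B$ with any piece of $S$ has size at most $k$, so its $\phi'$-value is at most $L$. By (6), monotonicity, and submodularity,
$$\begin{aligned}
\phi'(S)-\phi(S)&\le\phi'(S\cup B)-\phi(B)\\
&\le\phi'(B)-\phi(B)+m\big(L-\phi'(B)\big)\\
&\le m\big(L-\phi(B)\big)\le m/r.
\end{aligned}$$
Since $\min\{rL,1/r\}\le\sqrt L$, (7) follows. ∎

## B Sensitivity Analysis

**Proof of Lemma 5.2(a).** Summing the inequality $y\ln(1/y)\le y\ln n+1/(en)$ shows that $0\le H\le k\Lambda$. Compare $\pi$ with the point mass on a maximizer of $\theta$.

**Proof of Lemma 5.2(b).** Consider one step, and suppose $|\theta-\theta'|\le\xi$ on feasible subsets of $V'$. We have $\Lambda-\Lambda'\le1/k$. For distributions supported on $V'$, it follows that
$$|J-J'|\le\xi+(\lambda'-\lambda)k\Lambda'\le\xi+1.$$
Let $\pi^\circ$ be the image of $\pi$ under deletion of $v$, with marginals $y^\circ$. Then $J(\pi^\circ)\ge J(\pi)-2\ge J(\pi')-2$. Consequently,
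$$J'(\pi')-J'(\pi^\circ)\le2(\xi+2).$$

By Cauchy–Schwarz, $\sum_i d_i^2/y_i\ge\|d\|_1^2/k$ whenever $\|y\|_1\le k$. Along the segment from $\pi'$ to $\pi^\circ$, the second derivative of $J'$ is therefore at most $-\lambda'\|y^\circ-y'\|_1^2/k$. Since $\pi'$ maximizes $J'$,
$$\frac{\lambda'}{2k}\|y^\circ-y'\|_1^2\le2(\xi+2).$$
Using $\lambda'\ge\lambda$ and $\|y-y^\circ\|_1\le1$, we obtain
$$\|y-y'\|_1\le1+2k\sqrt{\frac{\Lambda(\xi+2)}{\eta L}}.$$

Apply this at each step with $\xi=C_1L\sqrt{z_t}$. The total step length is at most $2$, and $z_t\ge L^{-1/2}$ is nondecreasing in $t$. Thus
$$z_{t+1}\le\Gamma z_t^{1/4},\qquad\Gamma=C_2(k/L)\sqrt\Lambda\ge1,$$
where $C_2$ depends only on $\eta$ and $C_1$. Induction gives $z_t\le\Gamma^{4/3}z_0^{4^{-t}}$.

Since $z_0=10/\sqrt L$ and $L\ge\sqrt k$, we have $z_0^{4^{-T}}\le10k^{-2c}$. Therefore
$$Lz_T=\mathcal O\big(k\,(k/L)^{1/3}\Lambda^{2/3}k^{-2c}\big)=\mathcal O(k^{1-c}\Lambda).\qquad∎$$

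**Proof of Lemma 5.3.** Drawing $S$ and $S'$ from shared uniform variables gives $\mathbb E|S\triangle S'|\le\|x-x'\|_1$. The mean and variance of $|S|$ are at most $k$, so
$$\mathbb E(|S^+|-k)_+\le\ell+\sqrt k.$$
Repair therefore changes at most $2\ell+\sqrt k$ elements in expectation in each run. This proves the distance bound.

Each greedy addition closes at least a $1/L$ fraction of the gap to $f(S\cup R)$. Hence $f(S^+)\ge(1-\epsilon)f(S\cup R)$.

Dropping the least useful of $j$ elements retains at least a $1-1/j$ fraction of the value. If $|S^+|>k$, the output $A$ thus satisfies $f(S^+)\le(|S^+|/k)f(A)$. The loss from dropping is at most $\mathrm{OPT}\cdot(|S^+|-k)_+/k$. Its expectation is at most $\epsilon\,\mathrm{OPT}$ for large $k$. ∎

## C Polynomial-Time Analysis

We prove Theorem 6.1. In Algorithm 1, take
$$K=\infty,\qquad\eta=\epsilon/C,\qquad T=\lceil2/\eta^3\rceil,\qquad h=\sqrt2/T.$$
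Now $\phi\le L$ everywhere. Define
$$\Phi(x)=\frac1\eta\int_\eta^{2\eta}\hat\phi(x+r\mathbf 1)\,dr,$$
and define $\Phi^R$ from $\hat\phi^R$ in the same way. We make two changes to Step 2.

- The score is $\theta_t(O)=\sum_{i\in O}G_{t,i}$, where $G_t\in[0,1]^V$ is an average of sampled marginals that estimates $\nabla\Phi(x_t)$.
- The final point is $x=(\bar x+2\eta\mathbf1)/(1+2\epsilon)$, where $\bar x=\mathbb E_\tau x_\tau$. Here $\Pr[\tau=t]=h/(1+\sqrt2)$ for $0\le t<T$, and $\Pr[\tau=T]=1/(1+\sqrt2)$.

Since $h\,\mathbb E\tau\le1$ and $2\eta n\le2\epsilon k$, we have $\|x\|_1\le k$.

**Running time.** Evaluating $\phi_u$ is an unconstrained submodular minimization, which takes strongly polynomial time (Iwata et al., 2001). The map $u\mapsto\phi_u(V)$ is concave with at most $n+1$ linear pieces. Newton's method finds $u$ with $\mathcal O(n)$ such minimizations.

Selection returns $y_i=\min\{1,e^{(G_{t,i}-\nu)/\lambda-1}\}$, where $\nu\ge0$ is the least value with $\|y\|_1\le k$. This value is found by sorting.

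By Hoeffding's inequality, polynomially many samples ensure $\|G_t-\nabla\Phi(x_t)\|_1\le1$ for all $t$, except with probability $1/k$. Failure costs $\mathcal O(1)$ in sensitivity and $1/k$ in ratio. We assume success below.

**Smoothness.** For $z\ge\eta\mathbf1$, concavity gives $\|\nabla\hat\phi(z)\|_1\le L/\eta$. Shifting the interval of integration then gives
$$\|\nabla\Phi(x)-\nabla\Phi(x+b\mathbf1)\|_1\le bL/\eta^2.$$
Since $\nabla\Phi$ is nonincreasing, every $y\in[0,1]^V$ and $b>0$ satisfy
$$0\le\langle\nabla\Phi(x),y\rangle-\frac{\Phi(x+by)-\Phi(x)}b\le\frac{bL}{\eta^2}.\tag{8}$$

**Sensitivity.** For feasible $O\subseteq V'$ and $b\in[0,1]$, Lemma 5.1(c) gives
$$|\Phi(x_t+b\mathbf1_O)-\Phi'(x'_t+b\mathbf1_O)|\le Lz_t.$$
By (8), $|\theta_t-\theta'_t|\le2+bL/\eta^2+2Lz_t/b$. If $z_t\le1$, take $b=\sqrt{z_t}$. Otherwise, use that both scores lie in $[0,L/\eta+1]$.

In both cases the difference is $\mathcal O_\eta(L\sqrt{z_t})$, so Lemma 5.2(b) applies. Also $\|x-x'\|_1\le\max_t\|x_t-x_t'\|_1+1$. Lemma 5.3 gives sensitivity $\mathcal O(k^{1-c}\log k)$. Halving $c$ in the bound absorbs the logarithm.

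**Ratio.** Degenerate instances are handled as in Section 5.3.1. Otherwise $P\ge uf(V)/C\ge L/C$, so $\eta L\le\epsilon P$.

By (1) and (2), $\sum_{i\in O^\star}\partial_i\Phi(x_t)\ge P-\Phi^R(x_t)$. Selection, estimation, and (8) with $b=h$ each lose at most $\eta L$. Therefore
$$\Phi(x_{t+1})-\Phi(x_t)\ge h\big((1-3\epsilon)P-\Phi^R(x_t)\big).$$
Summing over $t$ and using $\Phi^R\ge\Phi\ge0$ gives
$$\mathbb E_\tau\Phi^R(x_\tau)=\frac{\Phi^R(x_T)+h\sum_{t<T}\Phi^R(x_t)}{1+\sqrt2}\ge(2-\sqrt2)(1-3\epsilon)P.$$

Write $\bar x=\sum_tp_thy_t$ with $p_t=\Pr[\tau>t]$, and add these terms in order. The partial sum before term $t$ is at most $x_t$. By diminishing derivatives and concavity, that term increases $\Phi^R$ by at least $p_t(\Phi^R(x_{t+1})-\Phi^R(x_t))$. Hence $\Phi^R(\bar x)\ge\mathbb E_\tau\Phi^R(x_\tau)$.

Finally, monotonicity and concavity give $\hat\phi^R(x)\ge\Phi^R(\bar x)/(1+2\epsilon)$. Apply Lemma 5.3 and rescale $\epsilon$. ∎

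## D Lower Bound for Unrestricted Algorithms

We prove Theorem 7.1, and may assume $\epsilon\le1/e$. Set $\gamma=\epsilon/4$ and $r=\lceil2/\gamma\rceil$. Choose an integer $M$ with $e^{1-M}\le\gamma/4$, and let $m=\lceil(M+1)/\gamma\rceil$. Let $\zeta\le1/m^2$ be a sufficiently small positive constant depending only on $\gamma$.

### D.1 The Code

Choose an integer $q$ with $q^\zeta>2r^2$. Two random words of $[q]^k$ agree in more than $\zeta k$ places with probability at most $2^kq^{-\zeta k}$. By a union bound, there is a map $E:[r]^k\to[q]^k$ under which images of distinct words agree in at most $\zeta k$ places.

Let $U=[k]\times[r]\times[q]$. For $w\in[r]^k$, define
$$V_w=\{(i,w_i,j):i\in[k],\,j\in[q]\},\qquad A_w=\{(i,w_i,E(w)_i):i\in[k]\}\subseteq V_w.$$
For $x\in[0,1]^U$, let $s$, $a_w$, and $z_{ww'}$ be $1/k$ times the mass of $x$ on $U$, $A_w$, and $A_w\cap A_{w'}$, respectively. Thus $z_{ww'}\le\zeta$ for $w\ne w'$.

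Call $w$ *active* if $a_w>\gamma$. If $s\le M$, fewer than $m$ words are active. Indeed, $m$ active words would give $s\ge m\gamma-m^2\zeta/2>M$.

### D.2 The Objective

Let $p(a)=0$ for $a\le2\gamma$, and let
$$p(a)=-\ln(1-a+2\gamma)-(a-2\gamma)\qquad\text{for }2\gamma\le a\le1.$$
Then $p'$ is nonnegative and Lipschitz. For $a>2\gamma$, we have $p''=(1+p')^2\le\gamma^{-2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ below $\gamma$ and $1$ above $2\gamma$. On the region $s\le M$, define
$$F=1-Q+\gamma(1-e^{-s})-N,$$
where
$$Q=\exp\Big(-s-\sum_wp(a_w)\Big),\qquad N=\gamma^{-2}\sum_{\{w,w'\}}\chi(a_w)\chi(a_{w'})\,z_{ww'}^2.$$
The last sum is over unordered pairs of distinct words. Its purpose is to restore submodularity on elements shared by several active codewords.

Only pairs of active words contribute to $N$ and its derivatives, and there are fewer than $m^2$ such pairs. Hence $N$ and $k|\partial_iN|$ are $\mathcal O_\gamma(\zeta)$.

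Fix $i,j\in U$, and let $t$ count the words with $i,j\in A_w$ and $a_w>2\gamma$. In $\partial_{ij}N$, every term retains a factor $z_{ww'}\le\zeta$ unless both derivatives fall on $z_{ww'}^2$. Therefore
$$k^2\partial_{ij}N\ge\gamma^{-2}t(t-1)-\mathcal O_\gamma(\zeta).$$

Put $\rho_i=1+\sum_{w:\,i\in A_w}p'(a_w)$. Then $k\,\partial_i(1-Q)=Q\rho_i\ge0$. Almost everywhere on each coordinate square,
$$k^2\partial_{ij}(1-Q)=Q\Big(\sum_{w:\,i,j\in A_w}p''(a_w)-\rho_i\rho_j\Big).$$
This is nonpositive if $t\le1$, because $p''=(1+p')^2$ above $2\gamma$. If $t\ge2$, it is at most $t\gamma^{-2}\le\gamma^{-2}t(t-1)$.

For small enough $\zeta$, we conclude that $N\le\gamma/2$ and
$$k\,\partial_iF\ge\gamma e^{-M}-\mathcal O_\gamma(\zeta)\ge0,\qquad k^2\partial_{ij}F\le-\gamma e^{-M}+\mathcal O_\gamma(\zeta)\le0.$$
Integrating over coordinate edges and squares shows that $F(\mathbf1_S)$ is monotone and has nonpositive second differences on sets of size at most $Mk$.

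For $s\in[M-1,M]$, we have $F\ge(1+\gamma)(1-\gamma/4)-\gamma/2\ge1$. Define $f(S)=\min\{1,F(\mathbf1_S)\}$ for $|S|\le Mk$, and $f(S)=1$ otherwise. Truncation preserves monotone submodularity. Any second difference that crosses the size boundary involves only the value $1$. So $f$ is monotone and submodular on $U$, with $f(\emptyset)=0$.

At $\mathbf1_{A_w}$, we have $Q\le e^{-1-p(1)}\le2\gamma$. Hence
$$f(A_w)\ge1-2\gamma.\tag{9}$$
If $|S|\le k$ and $a_w(S)\le2\gamma$ for every $w$, then $Q=e^{-s}$. Hence
$$f(S)\le1-1/e+\gamma.\tag{10}$$

### D.3 Stable Outputs Avoid the Code

For $|S|\le k$, a coordinate $i\in[k]$, and a symbol $\tau\in[r]$, define
$$B(S)=\sum_{w'}(a_{w'}(S)-\gamma)_+,\qquad B_{i,\tau}(S)=\sum_{w':\,w'_i=\tau}(a_{w'}(S)-\gamma)_+.$$
Each such set has fewer than $m$ active words, so
$$|B_{i,\tau}(S)-B_{i,\tau}(S')|\le2m|S\triangle S'|/k.$$
If $S\subseteq V_w$, every word active for $S$ agrees with $w$ in more than $\gamma k$ coordinates. Thus
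$$\gamma B(S)\le\frac1k\sum_{i=1}^kB_{i,w_i}(S).\tag{11}$$

Draw $w$ uniformly. Let $S_w=\mathcal A(V_w)$, $\mu=\mathbb EB(S_w)$, and $\sigma=\sigma(qk)$. Fix $i$, and obtain $\tilde w$ by resampling $w_i$.

One passes from $V_w$ to $V_{\tilde w}$ by $q$ deletions followed by $q$ insertions. Given $w$ and $\tilde w$, the triangle inequality therefore gives $W(S_w,S_{\tilde w})\le2q\sigma$. The word $\tilde w$ is uniform and independent of $w_i$, so
$$\mathbb EB_{i,w_i}(S_w)\le\mathbb EB_{i,w_i}(S_{\tilde w})+\frac{4mq\sigma}k=\frac\mu r+\frac{4mq\sigma}k.$$
Together with (11) and $1/r\le\gamma/2$, this yields $\mu\le8mq\sigma/(\gamma k)$.

If $a_{w'}(S_w)>2\gamma$ for some $w'$, then $B(S_w)>\gamma$. This event has probability at most $\mu/\gamma$. By (9), (10), and the assumed ratio,
$$(1-1/e+4\gamma)(1-2\gamma)\le\mathbb Ef(S_w)\le1-1/e+\gamma+\mu/\gamma.$$
Hence $\mu\ge\gamma^2$, and $\sigma\ge\gamma^3k/(8mq)$. ∎

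## E Lower Bound for Query-Limited Algorithms

We prove Theorem 7.3, and may assume $\epsilon\le\sqrt2-1$. Let $\gamma=\epsilon/6$ and $\beta=1-1/\sqrt2$. Define
$$q(b)=\begin{cases}\beta(1+\sqrt2-b),&b\le\sqrt2,\\ \beta e^{\sqrt2-b},&b\ge\sqrt2,\end{cases}\qquad d(b)=\frac\beta2(\sqrt2-b)_+^2.$$
Both functions are nonnegative, nonincreasing, convex, and continuously differentiable. They satisfy
$$|q'|+|d'|=q,\qquad q(0)+d(0)=1,\qquad q(1)=\sqrt2-1.$$

**The objective.** For $a\in[0,1]$ and $b\ge0$, let
$$f_1(a,b)=1-(1+\gamma-a)\,q(b+\gamma),$$
$$f_0(a,b)=\begin{cases}1-q(a+b)-d(a+b),&a\le\gamma,\\ f_1(a,b)-d(b+\gamma),&a\ge\gamma.\end{cases}$$
The two pieces of $f_0$ have the same value and gradient at $a=\gamma$. The partial derivatives of $f_0$ and $f_1$ are nonnegative and nonincreasing in both variables.

We also have $\nabla f_1\le\nabla f_0$. This is immediate for $a\ge\gamma$. For $a<\gamma$, both partial derivatives of $f_0$ equal $q(a+b)\ge q(b+\gamma)$. By convexity,
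$$\partial_bf_1=(1+\gamma-a)|q'(b+\gamma)|\le q(b+\gamma)+(\gamma-a)|q'(b+\gamma)|\le q(a+b).$$
Thus $f_1-f_0$ is nonincreasing. It is nonnegative for $a\ge\gamma$, and hence everywhere.

Choose $M\ge3$ with $q(M-1)\le\gamma$. Let $|V|=\lceil2M/\gamma\rceil k$, let $A\subseteq V$ be a uniformly random $k$-set, and let $\star$ be an extra element. For $S\subseteq V$, put $a=|S\cap A|/k$ and $b=|S\setminus A|/k$. Set
$$f(S)=\min\{1-\gamma,f_0(a,b)\},\qquad f(S\cup\{\star\})=\min\{1-\gamma,f_1(a,b)\}.$$
The properties above make $f$ monotone and submodular, with $f(\emptyset)=0$.

**The run on $V$.** Compare $f$ with the function
$$S\mapsto\min\{1-\gamma,\ 1-q(|S|/k)-d(|S|/k)\},$$
which does not depend on $A$. The two agree on sets of size at least $Mk$, where both equal $1-\gamma$. On a fixed smaller set they agree unless $a>\gamma$. That event has probability at most $e^{-\gamma^2k/2}$, by Hoeffding's inequality for sampling without replacement.

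An algorithm with at most $e^{\gamma^2k/4}$ queries therefore has the same run on both functions with probability $1-o(1)$. Its output on $V$ satisfies $\mathbb Ea\le k/|V|+o(1)\le\gamma+o(1)$.

**The run on $V\cup\{\star\}$.** If the sensitivity is $\sigma$, the output now satisfies $\mathbb Ea\le\gamma+\sigma/k+o(1)$. Its value is at most
$$f_1(a,1)\le2-\sqrt2+\gamma+a.$$
Taking $\star$ and $k-1$ elements of $A$ gives value at least $1-\gamma-1/k$. Ratio $2-\sqrt2+\epsilon$ therefore requires
$$\sigma/k\ge\epsilon-3\gamma-o(1)=\epsilon/2-o(1).\qquad∎$$
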